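# DAGs with Deadlocks: When Continuous Optimization for Bayesian Networks Stops Short of a Local Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether NOTEARS reaches a local minimum of the acyclicity-constrained problem when each subproblem is solved to an exact local minimum and the penalty grows without bound. For convex scores, it always does on at most five nodes, and it can fail on six. In a failure, which we call a deadlock, several useful edges drive one another to zero although any one of them could be kept. We determine the threshold for every entrywise exponent $q>1$ and every trace-type acyclicity function: deadlocks on $d$ nodes are possible if and only if $d\ge 4+2\lceil 1/(q-1)\rceil$. In particular, $q=1+2/d$ gives a differentiable penalty without deadlocks. We then count the limits. A strictly convex score has at most $d!$ constrained local minima, but least squares on a random equal-variance model with weak edges has $2^{(1/4+o(1))d^2}$ deadlocks. The constant $1/4$ is the largest possible.

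## 1 Introduction

Finding the best-scoring directed acyclic graph (DAG) for a Bayesian network is NP-hard [2]. The NOTEARS framework of Zheng et al. [16] replaces this search by a sequence of continuous problems. These place a growing penalty on a differentiable function that vanishes exactly on acyclic weight matrices.

Wei, Gao and Yu [13] showed that, apart from a trivial case, no solution of these subproblems is exactly acyclic. They characterized the constrained local minima through the Karush-Kuhn-Tucker (KKT) conditions of a reformulation. They also gave a local search, KKTS, which restores edges whose absence is not needed for acyclicity.

This raises a question about the limit. *If the subproblems are solved to exact local optimality and the penalty tends to infinity, is anything left for KKTS to restore?* One might expect not. An edge that is suppressed only by other vanishing edges is in a tie with them, and a tie between two edges is a saddle point. We show that ties among more edges can be stable, and we determine exactly how many nodes this takes.

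In Section 2, we define a *deadlock* as an acyclic limit of local minimizers of the subproblems that is not a constrained local minimum. We allow any adjacency matrix $|W|^q$ with $q>1$. NOTEARS has $q=2$.

In Section 3, second-order optimality is turned into a coloring bound for the vanishing edges. Classical results on partial orders then show that a deadlock needs $4+2\lceil 1/(q-1)\rceil$ nodes. A least-squares example attains this bound for every $q$. In that example, the path of local minimizers that starts at the unconstrained solution leads into the deadlock.

In Section 4, we show that deadlocks can vastly outnumber local minima, and we find their maximum number to leading order in the exponent. We also show that a deadlock can erase true edges of arbitrarily large weight.

**More on related work.** Ng et al. [10] prove that limit points of the quadratic penalty method are feasible. Deng et al. [4] classify the stationary points for least squares on two nodes, where the branch that tends to the empty graph consists of saddles. This is the closest positive result that we know. The swap algorithm of [3], like KKTS, enforces local optimality by discrete steps. The same paper reports a numerical NOTEARS output on three nodes that violates the KKT conditions. By Theorem 1, such a violation cannot persist in a limit of exact local minimizers.

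Wu et al. [14] relate the order of vanishing of a smooth constraint to the number of edges needed to close a cycle. They also use the crown graph of Section 3.3, with two tied edges per copy, to build invariant manifolds for the gradient flow of the constraint. Our concern is the stability of such ties in the presence of a score. The use of second-order conditions to exclude bad limits goes back to complementarity-constrained optimization [11]. Our coloring argument adapts Hoffman's bound [7] in its vector form [8].

## 2 Local minima and deadlocks

All weight matrices $W\in\mathbb R^{d\times d}$ have zero diagonal, and $e=(i,j)$ is an edge of $W$ if $W_e\neq0$. We consider

$$\min_W\; F(W)=\ell(W)+\tau\|W\|_1\quad\text{s.t.}\quad W\text{ is acyclic},\tag{1}$$

where $\tau\ge0$ and $\ell$ is convex and twice continuously differentiable. Our examples use the least-squares loss $\ell(W)=\frac12\operatorname{tr}\big((I-W)^T\Sigma(I-W)\big)$ with a covariance matrix $\Sigma\succ0$.

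Fix $q>1$ and let $q'=q/(q-1)$. With $|W|^q$ taken entrywise, define

$$H(W)=h(|W|^q),\qquad h(A)=\sum_{p\ge1}c_p\operatorname{tr}(A^p),\tag{2}$$

where $c_1,\dots,c_d>0$ and $0\le c_p\le c^p$ for some $c$. The series converges near every acyclic matrix. This class contains the polynomials of [13, 15], the exponential of [16] and the log-determinant of DAGMA [1]. The subproblems minimize

$$L_{\alpha,\rho}=F+\alpha H+\tfrac{\rho}{2}H^2,\qquad \alpha,\rho\ge0 .$$

For an acyclic $W^*$, write $i\prec j$ if $W^*$ has a directed path from $i$ to $j$, and $i\preceq j$ if $i\prec j$ or $i=j$. The *width* of $W^*$ is the largest number of pairwise incomparable nodes. The next lemma restates Theorems 6 and 7 of [13] with the $\ell_1$ term included. All proofs are in Appendix A.

**Lemma 1.** *An acyclic $W^*$ is a local minimum of (1) if and only if*

$$0\in\nabla_e\ell(W^*)+\tau\,\partial|W^*_e|\tag{3}$$

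*for every $e=(i,j)$ with $j\not\prec i$.*

An acyclic $W^*$ is a **penalty limit** if $W_n\to W^*$ for some local minimizers $W_n$ of $L_{\alpha_n,\rho_n}$. The parameters $\alpha_n,\rho_n$ are arbitrary, so the definition covers augmented Lagrangian, quadratic penalty and path-following methods. A **deadlock** is a penalty limit that is not a local minimum of (1).

## 3 Analysis of penalty limits

### 3.1 The cycles that carry the penalty

Fix a sequence $W_n\to W^*$ as above. We pass to subsequences freely and usually omit $n$. In particular, we take the sign pattern of $W_n$ to be constant. An edge of $W_n$ is *vanishing* if it is not an edge of $W^*$.

The first observation is that an edge parallel to a surviving path is never wrongly suppressed.

**Lemma 2.** *A penalty limit satisfies (3) at every $(i,j)$ with $i\prec j$.*

Let $\lambda=\alpha+\rho H(W)$ be the effective multiplier. The weight $\operatorname{wt}(C)$ of a walk $C$ is the product of $|W_e|^q$ along it. Let $\mu$ be the largest weight of a simple directed cycle, and put $\kappa_p=pc_p$. When $\mu>0$, we may assume that

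$$\pi_C=\lim \kappa_{|C|}\operatorname{wt}(C)/\mu$$

exists for each cycle $C$. We call $C$ *heavy* if $\pi_C>0$.

**Lemma 3.** *Suppose that $W^*$ is a deadlock. Then $0<\lambda\mu\to0$, and there is $k\ge2$ such that every heavy cycle has exactly $k$ vanishing edges, each of magnitude $\Theta(\lambda\mu)$. If they are listed in cyclic order as $(i_1,j_1),\dots,(i_k,j_k)$, then*

$$j_l\preceq i_{l'}\iff l'=l+1\pmod k.\tag{4}$$

In the terminology of [12], these edges form a strict alternating cycle of the order $\prec$. By (4), the tails $i_1,\dots,i_k$ are distinct and pairwise incomparable. The two ends of each of these edges are also incomparable.

Let $\mathcal B$ be the set of vanishing edges that lie on heavy cycles. Local minimality limits how weight can be shifted among them.

**Lemma 4.** *At a deadlock, all Euclidean vectors $(\xi_e)_{e\in\mathcal B}$ satisfy*

$$q\sum_C\pi_C\Big\|\sum_{e\in C\cap\mathcal B}\xi_e\Big\|^2\;\ge\;\sum_C\pi_C\sum_{e\in C\cap\mathcal B}\|\xi_e\|^2.\tag{5}$$

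### 3.2 A threshold on the number of nodes

Inequality (5) has a graphical consequence. Suppose that $\mathcal B$ is colored with $\chi$ colors so that no heavy cycle repeats a color. Represent the colors by unit vectors with pairwise inner products $-1/(\chi-1)$. The vectors on a heavy cycle then have a sum of squared norm $k-k(k-1)/(\chi-1)$, and (5) gives

$$\chi\ge1+q'(k-1).\tag{6}$$

A stable tie therefore needs many colors, whereas a small or narrow DAG supplies a coloring with few. Define

$$m(q)=\lceil1+q'\rceil=2+\Big\lceil\frac1{q-1}\Big\rceil .$$

**Theorem 1.** *If $W^*$ is a deadlock, then its width is at least $m(q)$, and $d\ge2m(q)$.*

For NOTEARS and DAGMA, every penalty limit on at most five nodes is thus a local minimum. So is every penalty limit of width at most two, whatever its size. If $1<q\le1+2/d$, there are no deadlocks for any convex score.

### 3.3 The threshold is attained

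The *crown* on nodes $v_1,\dots,v_m,u_1,\dots,u_m$ has the edges $v_i\to u_j$ for $i\ne j$. It is the standard example of order dimension $m$ [12]. Any one edge $u_i\to v_i$ can be added to it, but any two close a 4-cycle.

If these $m$ edges have magnitudes $x_i$, the leading penalty is proportional to $\sum_{i<j}(x_ix_j)^q$. Let $E=\mathbf 1\mathbf 1^T-I$. The Hessian of this sum at $x=\mathbf 1$ is $q[(q-1)(m-1)I+qE]$, with least eigenvalue

$$q\,[(q-1)(m-1)-q].\tag{7}$$

This is nonnegative exactly when $m\ge m(q)$.

We call a stationary point of $F+\lambda H$ *nondegenerate* if $|\nabla_e\ell|<\tau$ at its zero entries and the Hessian in its nonzero entries is positive definite. Such a point is a strict local minimizer, and a path of such points cannot branch.

**Theorem 2.** *Let $m\ge m(q)$, $d\ge2m$ and $\tau>0$, and let $h$ be any function in (2). There is $\Sigma\succ0$ for which the least-squares objective $F+\lambda H$ has a continuous path $W(\lambda)$, $0\le\lambda<\infty$, of nondegenerate local minimizers such that:*

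1. *$W(0)$ is the unconstrained minimizer of $F$;*
2. *$W(\lambda)$ converges to a deadlock whose edges are those of the crown.*

*If $m>1+q'$, this holds for a nonempty open set of covariance matrices.*

The crown has width $m$, so both bounds in Theorem 1 are sharp. For NOTEARS, the path fails on six nodes, and on eight nodes the failure survives all small perturbations of the data.

The augmented Lagrangian iteration can stay on this path. Given $\alpha\ge0$ and $\rho>0$, the intermediate value theorem gives $\lambda$ with $\lambda=\alpha+\rho H(W(\lambda))$. Up to a constant,

$$L_{\alpha,\rho}=F+\lambda H+\tfrac\rho2\big(H-H(W(\lambda))\big)^2 .$$

Hence $W(\lambda)$ is a strict local minimizer of $L_{\alpha,\rho}$, and the multiplier update replaces $\alpha$ by $\lambda$. Since $H>0$ along the path, the multipliers tend to infinity under any nondecreasing schedule for $\rho$.

## 4 The number and cost of deadlocks

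A local minimum is determined by a total order of the nodes. Lemma 2 shows that a penalty limit is determined by a partial order.

**Proposition 3.** *If $\ell$ is strictly convex, then (1) has at most $d!$ local minima and at most $2^{d^2/4+O(d)}$ penalty limits.*

The larger bound is attained to leading order in the exponent by an equal-variance structural equation model (SEM). Fix $q>1$, $0\le\tau_0<1/2$, and a distribution on $[-2,-\frac12]\cup[\frac12,2]$. Draw $M_{ij}$, $i<j$, independently from it. Let $\Sigma$ be the covariance of the linear SEM with independent unit-variance noise and weight $\epsilon M_{ij}$ on each edge $i\to j$, $i<j$. Set $\tau=\epsilon\tau_0$.

**Theorem 4.** *With probability tending to one as $d\to\infty$, the following holds for every $h$ in (2) and all sufficiently small $\epsilon>0$. The least-squares problem has at least*

$$(1-o(1))\,2^{\lfloor d^2/4\rfloor}$$

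*deadlocks. Each is a limit of nondegenerate local minimizers of $F+\lambda H$ that exist for all large $\lambda$. The same is true for every covariance matrix sufficiently close to $\Sigma$.*

In this model, only a fraction $2^{-(1/4+o(1))d^2}$ of the penalty limits can be local minima of (1). The last sentence of the theorem extends this conclusion to sample covariances from sufficiently large samples.

The edges lost in Theorems 2 and 4 are weak. Strong edges can be lost as well.

**Proposition 5.** *Let $q=2$, $\tau=0$, $m\ge4$ and $a>0$. Consider population least squares for the SEM with independent unit-variance noise, weight $a$ on each edge $v_i\to u_i$, and weight $\epsilon$ on each edge $v_i\to u_j$, $i\ne j$. For all sufficiently small $\epsilon>0$, deleting all $m$ edges of weight $a$ from the true matrix gives a deadlock.*

The segment from this deadlock to the true matrix consists of DAGs. The score decreases strictly along it, by a total of $ma^2/2$.

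## 5 Conclusion and future work

We have shown that (1) penalty limits are local minima below an explicit number of nodes; (2) this number is sharp for every exponent, and failures of NOTEARS begin at six nodes; and (3) for large graphs, almost all penalty limits can be deadlocks. Thus more accurate solves and larger penalties cannot in general replace the restoring step of KKTS.

The results concern exact local minimizers, and the admissible $\epsilon$ in Theorem 4 is not quantified. They do not say how often a particular solver meets a deadlock on standard benchmarks. Measuring this, and testing the numerical behavior of exponents near $1+2/d$, are natural next steps.

## A Proofs

### A.1 Proof of Lemma 1

If $j\not\prec i$, entry $(i,j)$ can be varied alone without creating a cycle, so (3) is necessary. Conversely, an acyclic matrix near $W^*$ contains all edges of $W^*$. It therefore lies in the subspace where $W_{ij}=0$ whenever $j\prec i$. Conditions (3) say that $W^*$ minimizes the convex function $F$ on that subspace. ∎

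### A.2 Proofs for Section 3.1

Write $a_e=|W_e|$, $A=|W|^q$, $\eta=\lambda\mu$, and

$$g_e=q\lambda a_e^{q-1}\nabla_eh(A)\ge0 .$$

First-order optimality reads $0\in\nabla_e\ell(W)+(\tau+g_e)\partial|W_e|$. If $W_e=0$, then $g_e=0$. Otherwise

$$g_e=-\operatorname{sign}(W_e)\nabla_e\ell(W)-\tau.\tag{8}$$

In both cases $g_e$ has a finite limit $g_e^*$, and (3) holds at $e$ whenever $g_e^*=0$.

Since $W^*$ is acyclic, $\mu\to0$. A closed walk of length $p$ splits into at least $p/d$ cycles, and into at least two unless it is itself a cycle. There are at most $d^p$ closed walks of length $p$, and

$$\sum_p p^2(cd)^p\mu^{\max\{2,\,p/d\}}=O(\mu^2).$$

Therefore

$$H=\sum_C\kappa_{|C|}\operatorname{wt}(C)+O(\mu^2),\tag{9}$$

and the error remains $O(\mu^2)$ after applying one or two operators $a_e\,\partial/\partial a_e$.

If $\eta=0$ infinitely often, then all $g_e^*=0$. In that case Lemma 2 holds and $W^*$ is not a deadlock. We thus assume $\eta>0$. With $\pi_e=\sum_{C\ni e}\pi_C$, (9) gives

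$$g_ea_e=q\eta\,(\pi_e+o(1)).\tag{10}$$

A heavy cycle exists, and it contains a vanishing edge. Applying (10) to that edge shows that $\eta\to0$.

#### A.2.1 Proof of Lemma 2

Let $e=(i,j)$ with $i\prec j$. We have $\nabla_eh(A)=\sum_ppc_p(A^{p-1})_{ji}$. Fix a path of $W^*$ from $i$ to $j$; its weight in $W_n$ is bounded away from zero. Appending it to a walk of length $p-1$ from $j$ to $i$ gives a closed walk of weight at most $\mu^{\max\{1,p/d\}}$. Summing over walks yields $\nabla_eh(A)=O(\mu)$. Hence

$$g_e=O(\eta),\tag{11}$$

and $g_e^*=0$. ∎

#### A.2.2 Proof of Lemma 3

By convexity and (8),

$$0\le\langle\nabla\ell(W)-\nabla\ell(W^*),W-W^*\rangle=\sum_{e:W_e\ne0}(g_e^*-g_e)(a_e-|W_e^*|).$$

The sum has three kinds of terms.

- An edge of $W^*$ contributes $o(\eta)$ by (11).
- A vanishing edge with $g_e^*>0$ has $a_e=O(\eta)$ by (10), so it contributes $o(\eta)$.
- A vanishing edge with $g_e^*=0$ contributes $-q\eta(\pi_e+o(1))$.

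It follows that $\pi_e=0$ for all edges of the third kind. Every vanishing edge on a heavy cycle therefore has $g_e^*>0$, and $a_e=\Theta(\eta)$ by (10). A heavy cycle with $k$ vanishing edges gives $\mu=\Theta(\eta^{qk})$. Since $\eta\to0$, the number $k$ is the same for all heavy cycles.

By Lemma 1, (3) fails at some $f=(i,j)$ with $j\not\prec i$. Then $g_f^*>0$, so $a_f=O(\eta)$. If $k=1$, then $\lambda=\eta/\mu=\Theta(\eta^{1-q})$, and $g_f=O(\nabla_fh(A))$. But $\nabla_fh(A)\to0$, because $W^*$ has no walk from $j$ to $i$. This contradiction shows that $k\ge2$.

Between consecutive vanishing edges, a cycle uses only edges of $W^*$. Thus $j_l\preceq i_{l+1}$. Suppose that $j_l\preceq i_{l'}$ with $l'\ne l+1$. Follow the heavy cycle from $i_{l'}$ to $j_l$ and return within $W^*$. This closed walk contains a cycle with at most $k-1$ vanishing edges, each of magnitude $\Theta(\eta)$. Its weight is $\Omega(\eta^{q(k-1)})$, contradicting $\mu=\Theta(\eta^{qk})$. ∎

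#### A.2.3 Proof of Lemma 4

It suffices to treat scalars $\xi_e$ and then sum over coordinates. Replace $a_e$ by $a_e(1+t\xi_e)$ for $e\in\mathcal B$. By Lemma 3 and (9), the derivatives at $t=0$ satisfy

$$F''=O(\eta^2),\qquad H'=q\mu\Big(\sum_{e\in\mathcal B}\pi_e\xi_e+o(1)\Big),\qquad H''=q\mu\,(\Delta(\xi)+o(1)),$$

where $\Delta(\xi)$ is the left side of (5) minus the right side.

First suppose that $\sum\pi_e\xi_e=0$. By adding a common $o(1)$ to all $\xi_e$, we can make $H'=0$ exactly. Local minimality then gives

$$0\le L_{\alpha,\rho}''=F''+\lambda H''=q\eta\,(\Delta(\xi)+o(1)),$$

so $\Delta(\xi)\ge0$.

A general vector has the form $\xi+b\mathbf 1$ with $\sum\pi_e\xi_e=0$. Since every heavy cycle meets $\mathcal B$ in $k$ edges,

$$\Delta(\xi+b\mathbf 1)=\Delta(\xi)+b^2(qk^2-k)\sum_C\pi_C\ge0.\qquad∎$$

### A.3 Proof of Theorem 1

We use two classical results. A finite partial order of width $w$ can be partitioned into $w$ chains [5]. A partial order on $d$ elements is the intersection of $\max\{2,\lfloor d/2\rfloor\}$ total orders [6, 12].

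Color each edge of $\mathcal B$ by the chain that contains its tail. The tails on a heavy cycle are incomparable, so (6) gives

$$w\ge1+q'(k-1).\tag{12}$$

In particular $w\ge m(q)$. To bound $d$, we consider two cases.

**Case $k=2$.** Each $(i,j)\in\mathcal B$ has incomparable ends, so $i$ precedes $j$ in one of the total orders. Use that order as its color. If both vanishing edges of a heavy cycle had the same color, the entire cycle would run forward in one total order, which is impossible. Hence (6) gives $\max\{2,\lfloor d/2\rfloor\}\ge m(q)$. Since $m(q)\ge3$, we get $d\ge2m(q)$.

**Case $k\ge3$.** We claim that $d\ge w+2$. Otherwise there is a node $z$ that belongs to every comparable pair of distinct nodes. Let $Z$ consist of $z$ and the nodes comparable with it. For a real function $\phi$ on the nodes, put $\xi_{(i,j)}=\phi(j)-\phi(i)$. On a heavy cycle,

$$\sum_{e\in C\cap\mathcal B}\xi_e=\sum_l\big(\phi(j_l)-\phi(i_{l+1})\big).\tag{13}$$

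Let $\phi$ be zero on $Z$ and take distinct nonzero values elsewhere. Then (13) vanishes by (4), so (5) forces $\xi=0$. Each edge of $\mathcal B$ therefore has both ends in $Z$. Its ends are incomparable, so neither is $z$. Now (4) implies $j_l=i_{l+1}$ on every heavy cycle. Thus (13) vanishes for every $\phi$, and an injective $\phi$ contradicts (5). This proves the claim.

By (12), $d\ge2q'+3$. Since $m(q)<q'+2$, we obtain $d>2m(q)-1$. ∎

### A.4 Proofs for Section 3.3

Near a nondegenerate stationary point, $|\nabla_e(\ell+\lambda H)|<\tau$ at the entries where that point is zero. Resetting these entries to zero therefore lowers the objective, and they vanish at all nearby stationary points. Strict minimality and local uniqueness of the path now follow from the positive definite Hessian and the implicit function theorem.

We will rescale both variables and equations, using the following test.

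**Lemma 5.** *Let $N$ be symmetric, and let $D_1,D_2$ be positive diagonal matrices. If $D_1ND_2$ has no eigenvalue in $(-\infty,0]$, then $N\succ0$.*

*Proof.* The matrix $D_1ND_2$ is similar to $(D_1D_2)^{1/2}N(D_1D_2)^{1/2}$, which is congruent to $N$. ∎

#### A.4.1 Proof of Theorem 2

Scaling $\Sigma$, $\tau$ and $\lambda$ together, we may take $\tau=1$. We treat $d=2m$. Additional variables are taken independent of everything else, so their entries have zero loss gradient and remain zero.

**The covariance.** Order the $v$-nodes first, and set

$$P=I+\tfrac34E,\qquad\Gamma=(P+I)E,\qquad \Sigma=\begin{pmatrix}P&\Gamma\\ \Gamma&\delta^{-1}I+\Gamma E\end{pmatrix}.$$

Here $P\succeq I/4$, and

$$\Gamma=\tfrac34(m-1)I+\big(2+\tfrac34(m-2)\big)E$$

has all entries at least $3/2$. For small $\delta>0$, we have $\Sigma\succ0$. We seek

$$W=\begin{pmatrix}0&B\\ \delta Y&0\end{pmatrix},$$

where $B$ has zero diagonal and all other entries of $B$ and $Y$ are positive. For such $W$,

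$$\nabla\ell=\Sigma W-\Sigma=\begin{pmatrix}\delta\Gamma Y-P&P(B-E)-E\\ Y+\delta\Gamma EY-\Gamma&\Gamma(B-E)-\delta^{-1}I\end{pmatrix}.\tag{14}$$

**Rescaling.** For $\lambda\ge0$, define $s,r\in(0,1]$ by

$$\lambda(\delta s)^{2q-1}=1-s,\qquad \lambda(\delta r)^{q-1}=1-r .$$

Both are continuous in $\lambda$ and tend to zero, and $r\le s$ when $\delta\le1$. Write $Y_{ii}=sx_i$ and $Y_{ji}=ry_{ji}$ for $j\ne i$. Let $Q_B(x)=\kappa_4\sum_{i<j}(B_{ij}B_{ji}x_ix_j)^q$. We claim that stationarity in the nonzero entries of $W$ reads

$$\begin{aligned}
[P(B-E)]_{ij}+O(\delta s)&=0,\\
sx_i+(1-s)\nabla_iQ_B(x)-(\Gamma_{ii}-1)+O(\delta s)&=0,\\
ry_{ji}+(1-r)q\kappa_2B_{ij}^qy_{ji}^{q-1}-(\Gamma_{ji}-1)+O(\delta s)&=0 .
\end{aligned}\tag{15}$$

The error bounds include the first two derivatives in $(B,x,y)$. They are uniform in $\lambda$ on compact sets of positive values.

The score terms in (15) come from (14). The displayed penalty terms come from the 2-cycles and from the 4-cycles with two $x$-edges. These cycles contribute $O(\delta r)$ and $O(\delta s)$, respectively, to the first line. Every other closed walk is of one of two types.

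- It has a $y$-edge and at least one more step from a $u$-node to a $v$-node. Then $\lambda\operatorname{wt}=O(\delta r(\delta s)^q)$.
- It has no $y$-edge and at least three steps along $x$-edges. Then $\lambda\operatorname{wt}=O(\delta s(\delta s)^q)$.

Differentiating in an entry of $W$ divides these bounds by at least $\delta r$ and $\delta s$, respectively, and leaves $O((\delta s)^q)$. Every two additional steps supply another factor $O((\delta s)^q)$, so the sum over walks converges geometrically. This proves (15).

**Existence.** The equations are invariant under simultaneous permutations of the indices. Setting $B=bE$, $x_i=x$ and $y_{ji}=y$ reduces them to three scalar equations.

Without the errors, these have a unique positive solution for each $(s,r)\in[0,1]^2$. Indeed $b=1$, and the remaining two left sides increase from a negative value to infinity. The Jacobian is triangular with positive diagonal. Compactness of $[0,1]^2$ and the implicit function theorem now give a solution of (15) for all $\lambda\ge0$, provided $\delta$ is small. It is continuous in $\lambda$, stays in a fixed compact set of positive values, and has $b=1+O(\delta s)$.

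**Nondegeneracy.** By (14), the loss gradient at each off-diagonal zero entry of $W$ has magnitude at most $3/4+O(\delta)<1$.

Now consider all variables $(B,x,y)$, without the symmetry restriction. At our solution, the Jacobian of (15) is $J=J_0+O(\delta s)$, where

$$J_0=\begin{pmatrix}J_B&0&0\\ *&J_x&0\\ *&0&J_y\end{pmatrix}$$

and the starred blocks are bounded. The diagonal blocks are symmetric. We have $J_B\succeq I/4$, and $J_y$ is diagonal with entries bounded below by a positive constant. By (7),

$$J_x=sI+(1-s)\nabla^2Q_B(x)\succeq sI .$$

Hence $\|(J_0+\nu I)^{-1}\|=O(1/s)$ uniformly in $\nu\ge0$. For small $\delta$, it follows that $J+\nu I$ is invertible for all $\nu\ge0$. Since $J$ is the Hessian times a positive diagonal matrix, Lemma 5 shows that the Hessian is positive definite.

**Endpoints.** The stationary point $W(0)$ minimizes the strictly convex function $F$. As $\lambda\to\infty$, we have $Y\to0$ and $B\to E$. The limit has no path from $v_i$ to $u_i$, while its loss gradient at $(u_i,v_i)$ is $-\Gamma_{ii}<-1$. By Lemma 1, it is a deadlock.

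**Perturbations.** If $m>1+q'$, then (7) is positive. The eigenvalues of $J$ are then bounded away from zero, and $J^{-1}$ is bounded, uniformly in $\lambda$.

Fix $\delta$. A small change in $\Sigma$ changes (15) and its derivatives by a uniformly small amount. The path therefore persists, as do the positive definite Hessian and the strict gradient inequalities. We still have $Y\to0$. Every limit point is stationary for $F$ among matrices supported on the crown, and is unique by strict convexity. It is close to the previous limit and is again a deadlock. ∎

### A.5 Proofs for Section 4

#### A.5.1 Proof of Proposition 3

The matrices compatible with a given total order form a subspace of the feasible set. A local minimum lies in one of these $d!$ subspaces and is the unique minimizer of $F$ there.

By Lemma 2, a penalty limit is the unique minimizer of $F$ among matrices supported on $\{(i,j):i\prec j\}$. The number of partial orders on $d$ labeled elements is $2^{d^2/4+O(d)}$ [9]. ∎

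#### A.5.2 A criterion for bipartite deadlocks

Partition the nodes into $V$ and $U$, each of size at least two. Call $G\subseteq V\times U$ *separating* if no node's neighborhood is contained in that of another node on the same side. Let

$$R=\{(u,v)\in U\times V:(v,u)\notin G\}.$$

For positive $z$ indexed by $G\cup R$, define

$$Q(z)=\frac{\kappa_4}2\sum(z_{uv}z_{vu'}z_{u'v'}z_{v'u})^q,$$

where the sum is over $(u,v),(u',v')\in R$ with $(v,u'),(v',u)\in G$.

**Lemma 6.** *Let $M$ be symmetric with zero diagonal, and suppose that $D_e=|M_e|-\tau_0>0$ for all off-diagonal $e$. Let $G$ be separating, and suppose that some $z>0$ satisfies*

$$z_G=D_G,\qquad\nabla_RQ(z)=D_R,\qquad\nabla_R^2Q(z)\succ0.\tag{16}$$

*Let $\tau=\epsilon\tau_0$. If $\epsilon$ and $\|(\Sigma-I)/\epsilon-M\|$ are small enough, then $F+\lambda H$ has nondegenerate local minimizers, for all large $\lambda$, that converge to a deadlock with edge set $G$.*

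*Proof.* Put $\zeta=\lambda^{-1/(2q-1)}$ and $t=\zeta/\epsilon^2$. Give $W_e$ the sign of $M_e$, and write

$$|W_e|=\epsilon z_e\quad(e\in G),\qquad |W_e|=\epsilon t\theta_ez_e\quad(e\notin G).$$

The scale $\theta_e$ and a *degree* are assigned as follows. Edges of $G$ have degree zero.

| edge $e\notin G$ | $\theta_e$ | degree |
|---|---|---|
| in $R$ | $1$ | 1 |
| within $V$ or within $U$ | $\epsilon^{q'}$ | 1 |
| from $V$ to $U$ | $\epsilon^{2q'}$ | 1 |
| reverse of an edge of $G$ | $\zeta^{q'}$ | 2 |

A closed walk crosses from $V$ to $U$ as often as it crosses back. Its weight is thus unchanged if entries from $V$ to $U$ are divided by $\epsilon$ and entries from $U$ to $V$ are multiplied by $\epsilon$. After this change, the identity $qq'=q+q'$ shows that $|W_e|^q$ equals $z_e^q$ on $G$ and $\zeta^{q\deg e}\theta_ez_e^q$ elsewhere.

Every closed walk has total degree $\nu\ge2$, because a single added edge closes a cycle with $G$ only if it reverses an edge of $G$. Up to its coefficient and a monomial in $z$, a closed walk through $e\notin G$ contributes

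$$\zeta^{q(\nu-2)}\,\theta_e^{-1}\prod_{f\notin G}\theta_f\tag{17}$$

to $\epsilon^{-1}\partial(\lambda H)/\partial|W_e|$. Here the product runs along the walk, with multiplicity. For $e\in G$, the contribution is at most $t\zeta^{q(\nu-2)}$. A closed walk of length $p$ has $\nu\ge p/2$, so these series and their derivatives converge uniformly for small $\zeta$ and $z$ in a compact positive set.

Let $\epsilon$, $t$ and $\|(\Sigma-I)/\epsilon-M\|$ tend to zero. Then (17) tends to zero unless $\nu=2$ and any other step outside $G$ lies in $R$. The score contributes $|W_e|/\epsilon-D_e+o(1)$. The stationarity equations, divided by $\epsilon$, therefore converge locally in $C^1$ to

$$\begin{aligned}
z_e&=D_e&&(e\in G),\\
\nabla_eQ(z)&=D_e&&(e\in R),\\
q\beta_e(z_G,z_R)\,z_e^{q-1}&=D_e&&(\text{otherwise}).
\end{aligned}\tag{18}$$

Here $\beta_e$ is a sum of positive monomials, one for each surviving walk. This sum is nonempty in every case:

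- A reverse of an edge of $G$ lies on a 2-cycle with that edge.
- A pair $(v,u)\notin G$ lies on a 2-cycle with an edge of $R$.
- A pair $(v,v')$ lies on a cycle $v\to v'\to u\to v$ with $(v',u)\in G$ and $(u,v)\in R$, since $G$ is separating. Pairs within $U$ are treated in the same way.

By (16), system (18) has a positive solution. Its Jacobian there is block triangular, with diagonal blocks $I$, $\nabla_R^2Q$ and a positive diagonal matrix. All its eigenvalues are positive. The exact equations thus have a nearby solution at which the Jacobian's eigenvalues have positive real part. By Lemma 5, this solution is a nondegenerate local minimizer.

Now fix $\epsilon$ and $\Sigma$, and let $\lambda\to\infty$. The entries outside $G$ tend to zero, and $z_G$ stays near $D_G$. Every limit point is stationary for $F$ among matrices supported on $G$, so the limit exists by strict convexity. For $(u,v)\in R$, the limit has no path from $v$ to $u$, and its loss gradient has magnitude $|\Sigma_{uv}|>\tau$. It is a deadlock by Lemma 1. ∎

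#### A.5.3 Proof of Theorem 4

Extend $M$ symmetrically with zero diagonal. Then $\Sigma=I+\epsilon M+O(\epsilon^2)$. Fix a partition with $|V|=n=\lfloor d/2\rfloor$, and choose $G\subseteq V\times U$ uniformly and independently of $M$.

It suffices to show that $G$ is separating and (16) is solvable with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ over $M$, a fraction $1-o(1)$ of the $2^{\lfloor d^2/4\rfloor}$ graphs then qualifies. Lemma 6 applies to these finitely many graphs simultaneously, and its condition on $\Sigma$ is open.

**Random matrix estimates.** The probability that $G$ is not separating is at most $d^2(3/4)^n$. Define $V\times U$ matrices

$$T_{vu}=D_{vu}^q\,\mathbf 1\{(v,u)\in G\},\qquad S^0_{vu}=D_{vu}^{q'}\,\mathbf 1\{(v,u)\notin G\}.$$

Each has bounded i.i.d. entries, with positive means $\bar T$ and $\bar S$ that do not depend on $d$. If $Z$ is either matrix minus its mean, then

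$$\mathbb E\|Z\|_{\rm op}^4\le\mathbb E\operatorname{tr}\big((ZZ^T)^2\big)=O(n^3).$$

With probability $1-o(1)$, both centered matrices therefore have operator norm $o(n)$. By Hoeffding's inequality, we may also assume that all row and column sums of $T$ are $(\bar T+o(1))n$.

On $V\times U$ matrices $S$ that vanish on $G$, define the symmetric operator

$$(KS)_{vu}=\frac{(TS^TT)_{vu}}{\bar T^2\bar Sn^2},\qquad (v,u)\notin G .$$

It has the following properties, uniformly in $e\notin G$ and $S$:

$$(KS^0)_e=1+o(1),\qquad \langle S,KS\rangle\ge-o(1)\|S\|_F^2,\qquad |(KS)_e|=O(\|S\|_F/n).\tag{19}$$

For the first, split $S^0$ into its mean and centered parts. The mean part gives $\bar S$ times a row sum and a column sum of $T$, and the centered part gives $o(n^2)$. For the second, split $T$ in the same way to get

$$\operatorname{tr}(S^TTS^TT)=\bar T^2\Big(\sum_eS_e\Big)^2+o(n^2)\|S\|_F^2 .$$

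The third holds because the entries of $K$ are $O(n^{-2})$.

**Solving (16).** Minimize

$$\Phi(S)=\tfrac12\langle S,KS\rangle-q\sum_{e\in(V\times U)\setminus G}D_eS_e^{1/q}\qquad\text{over}\quad 0\le S_e\le2S_e^0 .$$

The second term is strongly convex on this box, with a modulus independent of $n$. By (19), so is $\Phi$ for large $n$. Its gradient is

$$\nabla_e\Phi=(KS)_e-(S_e^0/S_e)^{1/q'},$$

so $\|\nabla\Phi(S^0)\|_F=o(n)$. The minimizer $\hat S$ thus satisfies $\|\hat S-S^0\|_F=o(n)$. By (19), $(K\hat S)_e=1+o(1)$ for every $e$.

If $\hat S_e=2S^0_e$, then $\nabla_e\Phi=1-2^{-1/q'}+o(1)>0$. If $\hat S_e=0$, the one-sided derivative is $-\infty$. Both contradict minimality. Hence $\hat S$ is an interior critical point with positive definite Hessian.

Set $z_G=D_G$ and change variables by $S_{vu}=z_{uv}^q$ for $(u,v)\in R$. Then $\Phi$ becomes a positive multiple of $Q(z)$ minus $q\langle D_R,z_R\rangle$. Definiteness of the Hessian at a critical point is preserved by this change. We obtain $z_R>0$ such that $\nabla_R^2Q\succ0$ and $\nabla_RQ$ is a positive multiple of $D_R$. Since $Q$ is homogeneous of degree $2q$ in $z_R$, rescaling $z_R$ gives (16). ∎

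#### A.5.4 Proof of Proposition 5

Let $G$ be the crown, which is separating. For $q=2$ and $\tau=0$ the objective is smooth, so we may use the substitution of Lemma 6 with signed variables $z_e$. This time set $\lambda=\epsilon^{-1}\zeta^{-3}$ and restrict to $t\le\epsilon^2$. Divide only the stationarity equations for $e\in G$ by $\epsilon$.

For $e\notin G$, the penalty terms are again (17). The loss contributes $-D_e+O(\epsilon)$, where now $D_e=a$ for the pairs $(u_i,v_i)$ and $(v_i,u_i)$, and $D_e=0$ for the other pairs outside $G$. For $e\in G$, the penalty contributes $O(t/\epsilon)$. The loss contributes $z_e-1+O(t)$, because the $v$-nodes have identity covariance. The limiting system is therefore (18) with $D_G=\mathbf 1$.

Its equations on $R$ have a constant positive solution. There $\nabla_R^2Q\succ0$, by (7) and $m\ge4$. The remaining equations are $2\beta_ez_e=D_e$ with $\beta_e>0$. As before, the implicit function theorem and Lemma 5 give strict local minimizers for small $\epsilon$ and all large $\lambda$.

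They converge to the minimizer of $\ell$ among matrices supported on $G$, whose entries on $G$ all equal $\epsilon$. At this limit, $u_i\not\prec v_i$ and the gradient at $(v_i,u_i)$ is $-a\ne0$. By Lemma 1, it is a deadlock. ∎
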